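# The BFGS Method Can Take Exponential Time on Optimal Transport Regularized with Deformed $q$-Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regularized optimal transport is often solved by applying a quasi-Newton method to its dual. For the deformed $q$-entropy, which connects the squared 2-norm ($q=0$) with the Shannon entropy ($q=1$), it has been suggested that the number of BFGS iterations depends only logarithmically on the regularization strength $\lambda$ and the tolerance. We show that this fails on problems of fixed size. For every $q\in[0,1]$ and every small $\lambda$, we construct a $12\times12$ problem with costs in $[0,1]$ and $O(\log(1/\lambda))$-bit data. On it, BFGS with exact line search and the standard initialization keeps a constant marginal error for at least $\lambda^{-1/3+o(1)}$ iterations, which is exponential in the input size. For $q\in(0,1)$ and an Armijo parameter below $(1-q)/(2-q)$, one fixed $2\times2$ problem admits weak Wolfe steps that keep a constant error for order $\lambda^{-q/6}$ iterations. The first result rests on a stable, nearly periodic orbit of BFGS.

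**Keywords:** optimal transport; quasi-Newton method; lower bound; entropy; convex analysis

## 1. Introduction

Adding a strictly convex regularizer to optimal transport (OT) turns its dual into a smooth unconstrained problem. The Shannon entropy leads to the Sinkhorn algorithm and to dense plans [1]. The squared 2-norm gives sparse plans, which Blondel et al. [2] computed with a quasi-Newton method. Bao and Sakaue [3] connected the two through the deformed $q$-entropy and analyzed the Broyden–Fletcher–Goldfarb–Shanno (BFGS) method on the resulting problem, called $q$-DOT. They arrived at a complexity of $O(N^2\log(N/\varepsilon))$ for size $N$ and tolerance $\varepsilon$, with a contraction factor stated to be independent of $\lambda$. Their proof uses a large quadratic penalty on the dual variables, whereas solving the transport problem requires a small one. If the rate survived, a general-purpose solver would compute sparse OT to high accuracy in polynomial time.

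General theory does not decide this question. Powell's global analysis [4] and its nonasymptotic successors [5,6] give bounds that are polynomial in the condition number. The lower bound of Ding et al. [7] uses a dimension that grows with the number of iterations. The cycling examples of Dai [8] and Mascarenhas [9] are nonconvex, and the convex counterexamples of Xie [10] are nonsmooth. Experiments point both ways: BFGS usually converges linearly even on nonsmooth functions [11], yet poor performance on entropic OT has been reported [12]. A transport dual of fixed size is also rigid. It has finitely many parameters, so it cannot be fitted point by point to a long trajectory.

In this study, we show that the worst-case number of iterations grows at least as a power of $1/\lambda$. This is an analogue, for BFGS on OT, of the Klee–Minty theorem for the simplex method [13], with the bit length playing the role of the dimension. Seeking a periodic pattern is an idea from earlier counterexamples [8–10]. Here the pattern must repeat many times on a smooth convex function, although each repetition lowers the objective. A few very short steps first confine the iterates to the vicinity of a plane. The BFGS update then tilts that plane back and forth, so that almost the same segment is downhill first in one direction and then in the other.

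Our contributions are: (i) an exponential lower bound for exact line search, for every $q\in[0,1]$; (ii) an exponential lower bound for suitably chosen weak Wolfe steps on a fixed $2\times2$ problem, for $q\in(0,1)$ and a small enough Armijo parameter; (iii) a description of BFGS as a billiard in a moving plane. Section 2 gives the background, and Section 3 develops the billiard. Section 4 states both bounds and proves the first. The appendices contain the remaining proofs.

## 2. Background

### 2.1. Preliminaries

Asymptotic notation refers to $\lambda\to0$. We write $A\gtrsim B$ if $A\ge cB$ for a constant $c>0$, and $A\asymp B$ if also $B\gtrsim A$. The coordinate vectors are $e_i$. All algorithms run in exact arithmetic.

### 2.2. The Dual of $q$-DOT

Let $\exp_q(s)=[1+(1-q)s]_+^{1/(1-q)}$ for $q<1$, and $\exp_1=\exp$. Its inverse on $(0,\infty)$ is $\log_q$. We have $\exp_q\le\exp$ and $\log\theta\le\log_q\theta\le\theta-1$. For probability vectors $a,b$ and costs $D$, the dual of $q$-DOT [3] minimizes

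$$F(z)=\langle a,\alpha\rangle+\langle b,\beta\rangle+\frac{\lambda}{2-q}\sum_{i,j}\Pi_{ij}^{2-q},\qquad \Pi_{ij}=\exp_q\Big(-\frac{D_{ij}+\alpha_i+\beta_j}{\lambda}\Big),$$

over $z=(\alpha,\beta)$. The gradient $\nabla F=(a-\Pi\mathbf 1,\ b-\Pi^\top\mathbf 1)$ is the marginal error of the plan $\Pi$. As in [3], we allow a penalty and run the algorithm on $\tilde F=F+\frac\kappa2\|z\|^2$.

### 2.3. The BFGS Method

The method starts from $z_0=0$ and $B_0=I$. With $g_k$ the current gradient, its step $s_k$ is a positive multiple of $-B_k^{-1}g_k$. Put $y_k=g_{k+1}-g_k$, $\delta_k=y_k\cdot s_k$ and $\Gamma_k=g_k^\top B_k^{-1}g_k$. The update is

$$Q_k=B_k-\frac{g_kg_k^\top}{\Gamma_k},\qquad B_{k+1}=Q_k+\frac{y_ky_k^\top}{\delta_k}.\tag{1}$$

The matrix $Q_k$ is positive semidefinite, and $s_k$ spans its kernel. An *exact* line search minimizes the objective along the ray. The *weak Wolfe* conditions, used in Algorithm 1 of [3], are

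$$\tilde F(z_{k+1})\le\tilde F(z_k)+\gamma' g_k\cdot s_k,\qquad g_{k+1}\cdot s_k\ge\gamma\, g_k\cdot s_k.\tag{2}$$

## 3. BFGS as a Billiard

### 3.1. Symmetric Problems and Walls

Our problems have $a=b$ and $D=D^\top$. By induction on (1), the iterates are $z_k=(-x_k,-x_k)$, where $x_k$ are the BFGS iterates, again with $B_0=I$, for $f(x)=\frac12\tilde F(-x,-x)$. The line search conditions for $f$ and $\tilde F$ coincide, so we work with $f$ from now on. Its gradient is

$$\nabla f(x)=-a+\sum_{i\le j}\Pi_{ij}v_{ij}+\kappa x,\qquad v_{ii}=e_i,\quad v_{ij}=e_i+e_j\ \ (i<j).$$

We call the hyperplane $x_i+x_j=D_{ij}$ a *wall*. Its *normal* is $v_{ij}$, its *slack* is $D_{ij}-x_i-x_j$, and its *flow* is $\Pi_{ij}$. Except in Appendix B, we assume $0\le\kappa\le\lambda$ and set

$$h=\big(\lambda\log^2(1/\lambda)\big)^{1/3}.$$

**Lemma 1.** *Suppose that a ray with unit direction $d$ meets a wall with normal $v$ at a point $\hat x=O(1)$, after a distance $\gtrsim h^3$. Assume that $v\cdot d\gtrsim1$, that $a\cdot d\gtrsim h$, and that all other walls have slack $\gtrsim h^3$ at $\hat x$. Then $f$ has a unique minimizer on the ray. It equals $\hat x+o(h^3)$, and the gradient there is $-a+\frac{a\cdot d}{v\cdot d}\,v+O(h^3)$.*

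**Proof.** Within $o(h^3)$ of $\hat x$, the other flows are at most $\exp(-c\log^2(1/\lambda))=O(h^3)$, and $\kappa x=O(h^3)$. Put $\theta=a\cdot d/v\cdot d$. The flow of the given wall increases strictly from $\theta/2$ to $2\theta$ while its slack remains $O(\lambda\log(1/h))=o(h^3)$. The directional derivative changes sign on this interval, and convexity gives the claim. ∎

### 3.2. The Moving Plane

**Lemma 2.** *In dimension $n$, suppose that $Q_k=M^\top P^{-1}M+yy^\top/\delta$, where $M$ has $n-2$ rows, $P\succ0$ and $\delta>0$. If step $k$ is exact, then $g_{k+1}=ry+M^\top\varphi$ for unique $r,\varphi$. If $r\ne0$, then*

$$Q_{k+1}=M_+^\top P_+^{-1}M_++\frac{y_ky_k^\top}{\delta_k},\qquad M_+=M-\frac{P\varphi\,y^\top}{r\delta},\qquad P_+=P+\frac{P\varphi\varphi^\top P}{r^2\delta}.\tag{3}$$

**Proof.** The rows of $M$ and $y$ form a basis of $s_k^\perp$, which contains $g_{k+1}$. Choose $\xi$ with $M\xi=P\varphi$, $y\cdot\xi=r\delta$ and $y_k\cdot\xi=0$. Then $B_{k+1}\xi=Q_k\xi=g_{k+1}$, so $\Gamma_{k+1}=r^2\delta+\varphi^\top P\varphi$.

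Both $Q_k-g_{k+1}g_{k+1}^\top/\Gamma_{k+1}$ and $M_+^\top P_+^{-1}M_+$ annihilate $\xi$. Their quadratic forms agree on the complementary subspace $y^\perp$, because $P_+^{-1}=P^{-1}-\varphi\varphi^\top/\Gamma_{k+1}$ by the Sherman–Morrison formula. Hence they are equal, and (1) gives (3). ∎

We say that this update *discards* $y$. In a sequence of such updates, $y_{k-1}$ is discarded on arrival at $x_{k+1}$. The plane $\ker M_+$ contains $s_k$ and $s_{k+1}$. Within it, the direction of $s_{k+1}$ is determined by $y_k\cdot s_{k+1}=0$ and by descent. When $P$ is small compared with $\delta$, the plane moves slowly.

## 4. Lower Bounds on the Convergence Speed

### 4.1. Main Results

**Theorem 1.** *There are absolute constants $c,\lambda_0>0$ with the following property. For every $q\in[0,1]$ and $0<\lambda<\lambda_0$, there is a $12\times12$ problem with costs in $[0,1]$, marginal entries at least $c$, and rational data of $O(\log(1/\lambda))$ bits, such that for every $\kappa\in[0,\lambda]$, BFGS with exact line search satisfies*

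$$\|\nabla F(z_k)\|_2\ge1,\qquad F(z_k)-\min F\ge c\qquad\text{for all }k\le c\,\lambda^{-1/3}\log^{-2/3}(1/\lambda).$$

With $\lambda=2^{-L}$, an input of $O(L)$ bits requires $2^{\Omega(L)}$ iterations to reach a constant accuracy. By Dixon's theorem [14], all methods of the convex Broyden class, including DFP, generate the same iterates under exact line search. The bound therefore holds for them too.

The long steps in Theorem 1 satisfy the Armijo condition only for $\gamma'=O(h)$. The next result treats fixed parameters.

**Theorem 2.** *Let $q\in(0,1)$, $0<\gamma'<(1-q)/(2-q)$ and $\gamma'<\gamma<1$. Let*

$$a=b=\Big(\frac13,\frac23\Big),\qquad D=\begin{pmatrix}1/5&1/2\\1/2&1\end{pmatrix}.$$

*There is $c>0$ such that, for all small $\lambda$ and all $\kappa\ge0$ small enough in terms of $\lambda$, some BFGS run obeying (2) satisfies $\|\nabla F(z_k)\|_2\ge1/4$ and $F(z_k)-\min F\ge c$ for all $k\le c\lambda^{-q/6}$.*

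**Remark 1.** The convergence theorem of [3] takes $\kappa=2N\tau^q/\lambda$, where $\tau$ bounds the plan entries. Our results do not concern that choice. They concern small $\kappa$, where the gradient measures the marginal error, and they rule out a logarithmic dependence on $1/\lambda$ there. We do not claim that the exponents are optimal. Limited-memory BFGS, strong Wolfe searches with fixed parameters, and the endpoints $q\in\{0,1\}$ in Theorem 2 are not covered.

### 4.2. Construction for Theorem 1

Define the constants

$$\ell_1=\frac1{\sqrt7},\quad \ell_2=\sqrt{\frac{12}{167}},\quad \ell_3=1-\ell_1-\ell_2>0,\quad T_*=\frac12\Big(\frac1{\ell_1}+\frac1{\ell_2}\Big)>3.$$

Define $\chi$ and four slopes by

$$12T_*-13-\frac1{\ell_1}+\frac58\chi=1,\qquad (p_1,p_2,p_3,p_4)=(9,\ 1,\ -1+\chi h,\ -5).\tag{4}$$

**Marginals.** The twelve indices are $1,\dots,5,1',\dots,5',W,Z$. The iterates $x_0,\dots,x_{10}$ will lie at eleven *initial walls*, with normals

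$$v_0=e_W,\qquad v_1=e_5+e_{5'},\qquad v_{2i}=e_i+e_{5'},\quad v_{2i+1}=e_{i'}+e_5\ \ (1\le i\le4),\qquad v_{10}=e_W+e_Z.$$

These normals are linearly independent. Given $a$, set $\pi_0=1/2$ and $V_0=\mathbb R^{12}$, and define recursively

$$\hat g_k=-a+\pi_kv_k,\quad Y_k=\hat g_k-\hat g_{k-1},\quad V_k=\{Y_1,\dots,Y_k\}^\perp,\quad \hat d_k=-\mathrm{Proj}_{V_k}\hat g_0,\quad \pi_{k+1}=\frac{a\cdot\hat d_k}{v_{k+1}\cdot\hat d_k}.$$

Put $t(x)=x_W/2$. Then

$$\pi_j\,v_j\cdot x=t(x)\qquad\text{for }x\in V_k,\ j\le k.\tag{5}$$

**Lemma 3.** *There is a constant $\nu\in(0,1/10)$ such that, for all small $h$, some probability vector $a$ with entries $\gtrsim1$ and $a_Z\ge0.9$ has the following properties.*

*(a) The numbers $\pi_k$ and $-t(\hat d_k)$ for $k\le10$, and $a\cdot\hat d_k$ for $k\le9$, are $\asymp1$. Moreover, $\pi_{10}\ge1.9$.*

*(b) The functionals $u=(x_2-x_{2'})/(2\nu)$ and $t$ are coordinates on the plane $V_{10}$. On this plane,*

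$$x_i=\nu(u+p_it),\quad x_{i'}=\nu(-u+p_it)\quad(1\le i\le4),\qquad -a\cdot x=G(hT_*u+t),\quad G\asymp1,$$

*and $\|x\|_\infty\le1/5$ whenever $|u|\le1$ and $|t|\le1/20$.*

*(c) In these coordinates, $\hat d_{10}$ is a positive multiple of $(m_0,-1)$ with $17<m_0<18$. The numbers*

$$\theta_{\rm in}=\frac{1-hT_*m_0}{m_0-9},\qquad m_{\rm in}=9-\frac1{G\theta_{\rm in}},\qquad\theta_{\rm out}=\frac{1-hT_*m_{\rm in}}{m_{\rm in}+5}$$

*satisfy $3<m_{\rm in}<4$, $\ 1/9<\theta_{\rm in},\theta_{\rm out}<1/8$, and*

$$\frac{\theta_{\rm in}-\theta_{\rm out}}{9\theta_{\rm in}+5\theta_{\rm out}}=h\omega_0,\quad\text{where $\omega_0$ is defined by}\quad\Big(12+\frac1{2\theta_{\rm out}}\Big)(T_*-\omega_0)=13(T_*-1).\tag{6}$$

Note that $\omega_0-1\asymp1$ and $T_*-\omega_0\asymp1$.

**Costs of the initial walls.** Set $D_{WW}=-\lambda\log_q(1/2)$, so that the flow at $x=0$ is $\pi_0$. Let $\hat x_0=0$ and $\hat x_{k+1}=\hat x_k+\tau_k\hat d_k$, where

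$$\tau_k=C_0^kh^3\quad(k\le8),\qquad \tau_9\|\hat d_9\|^2=8G(\pi_{10}/a_Z)^2h^2.$$

For $1\le k\le10$, let the wall with normal $v_k$ pass through $\hat x_k$. The wall with normal $v_j$ then has slack $\gtrsim h^3$ at $\hat x_k$ whenever $j\ne k$. For $j<k$, this follows from (5) and Lemma 3(a). For $j>k$, it holds once the constant $C_0$ is large enough.

**Costs of the side walls.** In $V_{10}$, take the points

$$X_4=(\tfrac12,t_*),\quad X_3=X_4+h\ell_3(3,1),\quad X_2=X_3+h\ell_2(-1,1),\quad X_1=X_2+h\ell_1(-5,1).$$

For $i\le4$, *side wall $i$* is the wall $2x_i=D_{ii}$, and we let it pass through $X_i$. Its normal in the plane is proportional to $(1,p_i)$. Setting $D_{i'i'}=D_{ii}$ gives the mirror images under $u\mapsto-u$.

Let $X_{\rm out}=X_4+h(1-\omega_0)(5,1)$, which lies on wall 4. Let $X_{\rm in}$ be the point of wall 1 on the ray from $X_{\rm out}$ in direction $(-m_{\rm in},1)$. Choose $t_*=-1/(2m_0)+O(h)$ so that $X_{\rm in}$ is a multiple of $(m_0,-1)$. Since $m_0>17$, the side walls have slack $\asymp1$ at the origin.

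All remaining costs equal 1. Every cost lies in $[0,1]$. Finally, round the data to within $O(\lambda^2)$, preserving symmetry and total mass. This moves the walls by $o(h^3)$ and changes $a$ and the initial gradient by $O(h^3)$. These errors are of the size already allowed in Lemma 1, so we keep the notation of the unrounded data.

### 4.3. Proofs

The proof of Theorem 1 uses three more lemmas. They are proved, together with Lemma 3, in Appendix A. Let $Y$ be the matrix with rows $Y_1,\dots,Y_{10}$.

**Lemma 4.** *For $k\le10$, we have $x_k=\hat x_k+o(h^3)$ and $g_k=\hat g_k+O(h^3)$. The direction of $s_{10}$ is that of $\hat d_{10}$ up to $O(h^2)$. Moreover, $Q_{10}=M^\top P^{-1}M+yy^\top$, where*

$$M=Y+O(h^2),\qquad P=\mathrm{diag}\big(0,\dots,0,\ 8G(\pi_{10}/a_Z)^2h^2\big)+O(h^3),\qquad P\succ0,$$

*and both $y$ and its restriction to $\ker M$ have length $\asymp1$.*

From here on, Lemma 2 defines $M_k$ and $P_k$. A bar denotes the restriction of a linear functional to the current plane $\ker M_k$, written in the coordinates $(u,t)$. The restriction of $-a$ is denoted by $c_k$.

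Call step $k\ge10$ *regular* if it ends at a side wall as in Lemma 1, with $|u|\le1$, $|t|\le1/20$, $\delta_k\gtrsim h$ and $\|\bar y_k\|\asymp\|\bar g_{k+1}\|\asymp1$. Let $\eta$ be a small constant, to be fixed last, and assume $h\le\eta$. The implicit constants below do not depend on $\eta$.

**Lemma 5.** *Suppose that steps $10,\dots,k-1$ are regular and $k\le\eta/h$.*

*(a) On bounded parts of $x_k+\ker M_k$, we have $x_i/\nu=u+p_it+O(\eta h)$ for $i\le4$. Also $\bar e_i/\nu=(1,p_i)+O(\eta h)$. The mirror statements hold for $i'$. Where $|u|\le1$ and $t=t_*+O(h)$, all walls other than the side walls have slack $\gtrsim1$.*

*(b) Each update so far, discarding a pair $(y,\delta)$, has changed $c$ by $\zeta\bar y/(r\delta)$ with $\zeta=O(h^2)$. If $y$ comes from a step between side walls, then $\zeta=8Gh^2(1+O(\eta))$. In particular, the $t$-component of $c_k$ is $G(1+O(\eta))$.*

If the $t$-component of $c$ is $G'$, we measure the flows of side walls in units of $G'/\nu$. A flow $\theta$ at wall $i$ then contributes $G'\theta(1,p_i)+O(\eta h)$ to $\bar g$.

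**Lemma 6.** *In the setting of Lemma 5, suppose that $k+4\le\eta/h$ and that $x_k$ is at wall $4'$, within $O(h)$ of $(-\frac12,t_*)$, with flow $\theta_0\asymp1$. Let the search direction be $(1,h\omega)$, and let $c_k$ be a positive multiple of $(-hT,1)$. Assume that the ray meets wall 1 at $t=t_*+hH$, that $T-\omega\asymp1$, and that $(H,T)$ lies in a small fixed neighborhood of $(1,T_*)$.*

*Then the next four steps are regular and end at walls $1,2,3,4$. The last ends at $X_4+O(\eta h)$ with flow $\frac12+O(h)$. The new direction is $(-1,h\omega')$, and $c_{k+4}$ is a positive multiple of $(hT',1)$, where*

$$\omega'=\Big(12+\frac1{2\theta_0}\Big)(T-\omega)-T-\frac1{L_1}+\frac58\chi+O(\eta),\qquad T'=\frac1{L_1}+\frac1{L_2}-T+O(\eta),\tag{7}$$

*with $L_1=\ell_1+2(H-1)$ and $L_2=\ell_2-(H-1)$.*

**Proof of Theorem 1.** *Entering the orbit.* By Lemmas 1, 4 and 5, step 10 ends at $X_{\rm in}$ with flow $\theta_{\rm in}$, both up to $O(\eta h)$, and $\delta_{10}\asymp1$. The first two discarded pairs have $\delta\asymp1$, so they change $M$ and $c$ by $O(h^2)$. By (5),

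$$\bar y_{10}=G\theta_{\rm in}(1,9)-(0,1)+O(\eta h).$$

Step 11 therefore has direction $(m_{\rm in},-1)$ and ends at $X_{\rm out}$ with flow $\theta_{\rm out}$, all up to $O(\eta h)$. At both endpoints the other walls have slack $\gtrsim h$, because $\omega_0>1$ and $3<m_{\rm in}<4$. Both steps are regular.

The next direction is orthogonal to $\theta_{\rm out}(1,-5)-\theta_{\rm in}(1,9)+O(\eta h)$. By (6), it is $(-1,h\omega_0+O(\eta h))$. The ray travels a horizontal distance $1+O(h)$ and meets wall $1'$ with $H=1+O(\eta)$. The mirror image of Lemma 6 applies with $T=T_*+O(\eta)$. Equations (4), (6) and (7) give $(\omega',T')=(1,T_*)+O(\eta)$.

*Staying on the orbit.* Every later crossing starts within $O(\eta h)$ of $X_4$ or its mirror image. Thus $H=\omega+O(\eta)$ and $\theta_0=\frac12+O(h)$, and (7) becomes $(\omega',T')=\Phi(\omega,T)+O(\eta)$, where

$$\Phi(\omega,T)=\Big(12T-13\omega-\frac1{L_1}+\frac58\chi,\ \ \frac1{L_1}+\frac1{L_2}-T\Big)\Big|_{H=\omega}.$$

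The point $(1,T_*)$ is fixed by $\Phi$. The Jacobian there is

$$\begin{pmatrix}-13+2\ell_1^{-2}&12\\ \ell_2^{-2}-2\ell_1^{-2}&-1\end{pmatrix}=\begin{pmatrix}1&12\\-1/12&-1\end{pmatrix},$$

whose square is zero. Hence, in a suitable norm, $\Phi$ is a $\frac12$-contraction on a small ball about $(1,T_*)$ in which Lemma 6 applies. Fix $\eta$ so small that the $O(\eta)$ errors are less than half the radius. By induction, the state stays in this ball, and all steps with $10\le k\le\eta/h-5$ are regular.

*Conclusion.* In this range, and also for $k<10$, row $Z$ of the plan has mass $o(1)$, except at $k=10$, where its mass is $\pi_{10}+o(1)$. Row $Z$ and column $Z$ each have error at least $0.9-o(1)$, so $\|\nabla F\|_2\ge1$.

For $k\ge11$, every wall involving $Z$ has slack $\gtrsim1$. Increasing $x_Z$ by a small constant then lowers the objective by a constant. The earlier iterates have larger values of $\tilde F$, and $\tilde F-F=O(\lambda)$ along the run. No estimate above depends on $q$. ∎

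**Remark 2.** Stability is what makes the bound exponential in the input size. An unstable orbit could only be followed by specifying the data to a number of digits proportional to the length of the run.

## Appendix A. Deferred Proofs

### Appendix A.1. Proof of Lemma 3

The pairs underlying $v_1,\dots,v_9$ form a tree on the ten numbered indices. Put $\sigma_i=1$ and $\sigma_{i'}=-1$, so that each edge joins opposite signs. Write $a_i=\nu\tilde a_i$ on the tree, set $a_W=\nu$, and give the remaining mass to $Z$. Define $\Delta=\sum_i\sigma_i\tilde a_i$, and write $1/\pi_j=\nu R_j$ for $1\le j\le9$.

For $k\le9$, the projection $\hat d_k=(\nu\tilde d,d_W,a_Z)$ is determined, with multipliers $\mu_j$, by

$$\tilde d=\tilde a-\sum_{j=1}^k\mu_jv_j,\qquad d_W=\nu-\frac12+\frac{\nu^2}2\sum_{j=1}^k\mu_jR_j,\qquad v_j\cdot\tilde d=\frac{R_jd_W}2\quad(1\le j\le k).$$

This linear system is nonsingular at $\nu=0$. Since $R_{k+1}=v_{k+1}\cdot\tilde d/(a\cdot\hat d_k)$, all these quantities are smooth in $(\nu,\tilde a)$ near $\nu=0$. At $\nu=0$, we have $t(\hat d_k)=-1/4$, $a\cdot\hat d_k=1$ and $\pi_{10}=2$, and the map $\tilde a\mapsto(R,\Delta)$ is linear.

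*This map is invertible.* Given $R$, choose numbers $p_i$ on the tree with $R_j=v_j\cdot p$. On the $k+1$ indices met by $v_1,\dots,v_k$, we have $\tilde d_i=\sigma_iU_k-p_i/4$ for some $U_k$, and the sum of $\sigma_i(\tilde d_i-\tilde a_i)$ over these indices vanishes. For $k=1$, this gives

$$\tilde a_5+\tilde a_{5'}=p_5+p_{5'},\qquad\tilde a_5-\tilde a_{5'}=2U_1-\tfrac14(p_5-p_{5'}).$$

If $v_{k+1}$ attaches a leaf $i$ to $l\in\{5,5'\}$, then

$$\tilde a_i=p_i+\tfrac54p_l+\sigma_iU_k,\qquad U_{k+1}=U_k+\frac{5\sigma_i(p_i+p_l)}{4(k+2)}.$$

Finally, $\Delta=10U_9-\frac14\sum_i\sigma_ip_i$. These equations determine $\tilde a$ from $(R,\Delta)$.

*The masses are positive.* Take $p_i=p_{i'}$ as in (4) with $h=0$, together with $p_{5'}=\Lambda$, $p_5=\Lambda+174$ and $\Delta=0$. The signs of successive leaves alternate, so $|U_k|\le\frac5{12}\Lambda+O(1)$ as $\Lambda\to\infty$. Fix $\Lambda$ so large that all $\tilde a_i$ and $R_j$ are positive. By the inverse function theorem, all nearby values of $(p,\Delta)$ are realized by positive masses when $\nu$ is small.

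*Tuning.* By (5), the plane $V_{10}$ is given by

$$x_i=\nu(\sigma_iu+p_it),\qquad x_W=2t,\qquad x_Z=(1/\pi_{10}-2)t.$$

On it, $-a\cdot x=-\nu^2\Delta u+Gt$, where $G$ is smooth and equals $3/2$ at $\nu=0$. If $\Delta=0$, then $\hat g_0$ restricts to $(G+1)t$. In that case $\hat d_{10}$ decreases $t$ and is orthogonal to $\sigma$, which gives $m_0=(p_5-p_{5'})/10$.

At $h=0$, the left side of (6) has a simple zero at $m_0=9+14G/(G+1)$. For $G=3/2$, this gives $m_0=87/5$, $m_{\rm in}=17/5$ and $\theta_{\rm in}=\theta_{\rm out}=5/42$. For small $\nu$, it therefore has a simple zero in $p_5$ near $\Lambda+174$. Fix such a $\nu$, small enough that all the stated inequalities hold strictly.

For $h>0$, set $p_3=p_{3'}=-1+\chi h$. It remains to solve $-\nu^2\Delta=GhT_*$ and (6) for $(\Delta,p_5)$. At $h=0$, the Jacobian of this system is triangular with nonzero diagonal. The implicit function theorem completes the proof. ∎

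### Appendix A.2. Proof of Lemma 4

Assume the estimates for $x_j$ and $g_j$ for $j\le k$. The vectors $y_{j-1}=Y_j+O(h^3)$, $1\le j\le k$, are then uniformly independent. Let $\tilde V_k$ be their orthogonal complement. All $g_j$ with $j\le k$ have the same projection $g^\circ=-\hat d_k+O(h^3)$ onto $\tilde V_k$. By (1),

$$B_k=I+\sum_{j<k}\Big(\frac{y_jy_j^\top}{\delta_j}-\frac{g_jg_j^\top}{\Gamma_j}\Big).\tag{A1}$$

Thus $B_k\preceq I$ as a form on $\tilde V_k$, and

$$\Gamma_k=\max_v\,(2g_k\cdot v-v^\top B_kv)\ge\|g^\circ\|^2\gtrsim1.$$

The same bound holds at earlier indices. Hence both $B_k$ and $Q_k$ equal $\sum_{j<k}y_jy_j^\top/\delta_j+O(1)$.

The unit search direction $d$ satisfies $Q_kd=0$. This implies $y_j\cdot d=O(\delta_j)$ for $j<k$. Projecting $Q_kd=0$ onto $\tilde V_k$ and using (A1) shows that the projection of $d$ is parallel to $g^\circ$. Since $d$ is a descent direction,

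$$d=\hat d_k/\|\hat d_k\|+O\big(h^3+\max_{j<k}\delta_j\big).$$

For $k\le9$, the error is $O(h^3)$. Lemma 1 then continues the induction and gives $\delta_k=\tau_k\|\hat d_k\|^2+o(h^3)$. For $k=10$, the error is $O(h^2)$.

Take a unit vector $E\in\tilde V_{10}$ orthogonal to $g_{10}$, and put $y=Q_{10}E$. By (A1), $y=O(1)$ and $y\cdot E=1$. The matrix $Q_{10}-yy^\top$ is positive semidefinite, has rank ten, and annihilates $E$.

In the coordinates $(y_0\cdot x,\dots,y_9\cdot x,u,t)$, its leading $10\times10$ block is $\mathrm{diag}(1/\delta_j)+O(1)$, and its other blocks are $O(1)$. Let $P$ be the inverse of the leading block, so that $P=\mathrm{diag}(\delta_j)+O(h^4)$. The Schur complement vanishes by the rank condition. Completing the square gives $Q_{10}-yy^\top=M^\top P^{-1}M$ with $M=Y+O(h^2)$. ∎

### Appendix A.3. Proof of Lemma 5

Assume provisionally that $M$ is within a small constant of $Y$, that the iterates are bounded, that $P_{10,10}$ has at most doubled, and that the other entries of $P$ have changed by at most $h^3$.

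Restricting $g=ry+M^\top\varphi$ to $\ker M$ gives $|r|\asymp1$, by regularity. Hence $\varphi=O(1)$. The first nine entries of $P\varphi$ are $O(h^3)$, and the last is $O(h^2)$. Since $\delta\gtrsim h$, one update (3) has the following effects.

| Quantity | Change per update | Total change |
|---|---|---|
| $P_{10,10}$ | $O(h^3)$ | $O(\eta h^2)$ |
| Other entries of $P$ | $O(h^4)$ | $O(\eta h^3)$ |
| Rows $1,\dots,9$ of $M$ and of $Mx$ | $O(h^2)$ | $O(\eta h)$ |
| Row 10 of $M$ and of $Mx$ | $O(h)$ | $O(\eta)$ |

For $Mx$ we used $M_{j+1}s_j=0$, which gives $M_{j+1}x_{j+1}-M_jx_j=(M_{j+1}-M_j)x_j$.

Since $x_{10}=O(h^2)$, we obtain $Y_j\cdot x=O(\eta h)$ for $j\le9$ and $Y_{10}\cdot x=O(\eta)$ on bounded parts of both $\ker M_k$ and $x_k+\ker M_k$. For small $\eta$, these estimates imply the provisional assumptions, which therefore hold by induction.

(a) The functional $x_i/\nu-u-p_it$ vanishes on $V_{10}$ and on $e_Z$. It is thus a bounded combination of $Y_1,\dots,Y_9$, which gives the estimates for the side walls. Also, $x$ is within $O(\eta)$ of the point of $V_{10}$ with the same $(u,t)$. By (5) and $-t_*\asymp1$, the initial walls have slack $\gtrsim1$. By Lemma 3(b), so do the walls of cost 1.

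(b) Write $-a=c+M^\top\psi$, regarding $c$ as a combination of $u$ and $t$. Then $\psi=O(1)$. Substituting (3) gives the stated change, with $\zeta=\psi^\top P\varphi=O(h^2)$.

If $y$ comes from a step between side walls, then $y\cdot e_Z=O(h^3)$. The functionals $u$ and $t$ vanish on $e_Z$, and $Me_Z=(0,\dots,0,\pi_{10})^\top+O(\eta)$. Evaluating the decompositions of $-a$ and $g$ on $e_Z$ shows that both $\psi_{10}$ and $\varphi_{10}$ equal $-a_Z/\pi_{10}+O(\eta)$. Hence $\zeta=8Gh^2(1+O(\eta))$. ∎

### Appendix A.4. Proof of Lemma 6

Put $\vartheta=T-\omega$. In this proof, $\approx$ means equality up to $O(\eta h)$. By Lemma 1, the crossing ends at wall 1 with flow $\theta_1\approx h\vartheta$.

The vector discarded there is orthogonal to $(1,h\omega)$. It changes the $t$-component of $c$ by $O(h)$ and the $u$-component by $O(h^2)$. We use the new $t$-component as the unit. The pair discarded at wall 2 comes from the crossing and has $\delta\asymp1$. Thus $c\approx(-hT,1)$ until wall 3 is reached.

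Let $\theta_i$ be the flow at wall $i$, and let $(m_i,-1)$ be the direction leaving it. The exact line search and the condition $y_k\cdot s_{k+1}=0$ give

$$\theta_{i+1}\approx\frac{-c\cdot(m_i,-1)}{m_i-p_{i+1}},\qquad m_1\approx\frac{9\theta_1+5\theta_0}{\theta_1+\theta_0},\qquad m_i\approx\frac{p_i\theta_i-p_{i-1}\theta_{i-1}}{\theta_i-\theta_{i-1}}\quad(i=2,3).$$

Expanding in $h$, we obtain

$$\begin{aligned}
m_1&\approx5+4h\vartheta/\theta_0, &\theta_2&\approx\tfrac14(1+hA), &A&=5T-\vartheta/\theta_0,\\
m_2&\approx1-32h\vartheta, &\theta_3&\approx\tfrac12(1+hB), &B&=T+16\vartheta+\chi/2,\\
m_3&\approx-3+2h\chi+4h(B-A).
\end{aligned}$$

*Positions.* To leading order, the three short steps have directions $(5,-1)$, $(1,-1)$ and $(-3,-1)$. Their inner products with $(1,p_i)$ are

$$(-4,-8,-12),\quad(4,0,-4),\quad(6,2,-2),\quad(10,6,2)\qquad\text{for }i=1,2,3,4.$$

The landing point is $\approx X_1+h(H-1)(-9,1)$. The three steps therefore end at walls 2, 3 and 4, and they lower $t$ by $\approx hL_1$, $hL_2$ and $h\ell_3$. The last endpoint is $\approx X_4$.

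At each endpoint the other walls have slack $\gtrsim h$, except for wall 2 on arrival at wall 3. The step between these two walls has length $\asymp h$, and it leaves wall 2 at a rate proportional to $32h\vartheta+O(\eta h)\asymp h$. The resulting slack is $\gtrsim h^2$, so Lemma 1 applies to all four steps.

*Tilting.* To leading order, the gradients and the gradient differences of the arriving steps are as follows.

| Wall reached | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\bar g$ | $(0,1)$ | $(\frac14,\frac54)$ | $(\frac12,\frac12)$ | $(\frac12,-\frac32)$ |
| $\bar y$ | $\theta_0(1,5)$ | $(\frac14,\frac14)$ | $(\frac14,-\frac34)$ | $(0,-2)$ |
| $\delta$ | $\theta_0$ | $hL_1$ | $hL_2$ | $2h\ell_3$ |

Thus all four steps are regular, and the directions above are descent directions. At wall 3, the pair in column 2 is discarded, with $r=2+O(h)$. By Lemma 5(b), $c$ increases by $\approx h(1,1)/L_1$. Consequently,

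$$\theta_4\approx\frac{1-3hT+4h/L_1}{m_3+5}\approx\tfrac12(1+hC),\qquad C=-3T+\frac4{L_1}-\chi-2(B-A).$$

At wall 4, the pair in column 3 is discarded, again with $r=2+O(h)$, and $c$ increases by $\approx h(1,-3)/L_2$. This gives the formula for $T'$.

The last gradient difference has $u$-component $\approx h(C-B)/2$ and $t$-component $-2+O(h)$. It is orthogonal to $(-1,h\omega')$, so $\omega'=(B-C)/4+O(\eta)$. Substituting $A$, $B$ and $C$ gives (7). ∎

## Appendix B. Proof of Theorem 2

We take $\kappa=0$. The inequalities (2) will hold strictly along a finite run, so the case of small $\kappa$ follows by continuity. In this appendix $h=\lambda^{q/6}$, and constants may depend on $q$, $\gamma$ and $\gamma'$.

Put $w=a\cdot x$ and $p=(2-q)/(1-q)$. Define the *depth* in wall $ij$ as $\xi=x_i+x_j-D_{ij}+\lambda/(1-q)$. Then $f$ equals $-w$ plus one term $\psi(\xi)$ for each wall, where $\psi$ is a multiple of $[\xi]_+^p$. Writing $\theta=\psi'(\xi)$, we have for $\xi>0$

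$$\psi=\theta\xi/p,\qquad\xi\asymp\lambda\theta^{1-q},\qquad\theta/\xi\asymp\theta^q/\lambda.$$

**Recursion.** Suppose that only one wall is active at the endpoints of the last step. Put $\rho=\Delta w/\Delta\xi$ and $\mu=\Delta\theta/\Delta\xi$, the differences being taken over that step. By (1), as a quadratic form,

$$B=(dw-\rho\,d\xi)^2/P+\mu\,d\xi^2$$

for some $P>0$. The gradient is $-(dw-\rho\,d\xi)+(\theta-\rho)d\xi$. The next step therefore changes $\xi$ with the sign of $\rho-\theta$, and its parameters are

$$\rho_+=\rho-\frac{\mu P}{\theta-\rho},\qquad P_+=P\Big(1+\frac{\mu P}{(\theta-\rho)^2}\Big).\tag{B1}$$

The second formula follows by evaluating $Q$ on the vector with $d\xi=0$ and $dw=1$, using $\Gamma=P+(\theta-\rho)^2/\mu$.

**Admissible steps.** We use two kinds of steps.

- A *flight* starts where all flows vanish. It ends inside one wall, with $\theta>\rho$ and $\psi=o(\Delta w)$. The objective decreases by $(1-o(1))|g\cdot s|$, and the final directional derivative is positive.
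- A *retreat* goes from depth $\xi$ to a nonnegative depth $o(\xi)$, with slope $|\rho|=o(\theta)$, where $\theta$ is the initial value. The objective decreases by $(1/p+o(1))|g\cdot s|$, and the directional derivative shrinks by a factor $o(1)$.

Since $\gamma'<1/p$, both kinds satisfy (2) strictly.

**Initialization.** The first flight reaches wall 11 near $(0.1,0.2)$, with $\rho=5/6$, $P=20/9$ and $\Delta\xi=1/5+o(1)$. Stop it at $\theta=h^{-3/q}$, where $\psi\asymp\lambda^{q/2}=o(1)$. By (B1), the next slope is $5/6-100/9+o(1)<0$, and $P$ remains $\asymp1$. Retreat to depth zero, which gives $\mu\asymp1/(\lambda h^3)$.

Now (B1) gives $-\rho_+\asymp P_+\asymp\mu$. The next flight runs almost parallel to wall 11 and reaches wall 12 near $(0.1,0.4)$, where $-\xi_{11}\asymp\lambda h^3$. Evaluating $Q$ on a tangent vector of wall 12 shows that, relative to that wall,

$$\rho=\tfrac23+o(1),\qquad P\asymp\lambda h^3.$$

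**A visit to a wall.** Suppose that a flight of length $\asymp1$ arrives with $P\asymp\lambda h^3$, and with either $\rho\asymp h$ or, at the first visit, $\rho=2/3+o(1)$. Stop it at a large value $\theta=\Theta$. Retreat to $\theta=1$, then retreat to depth zero, and then begin a new flight. Let $\rho_1,\rho_2,\rho_3$ be the slopes of these three steps.

The values of $\mu$ before these steps have orders $\Theta$, $\Theta^q/\lambda$ and $1/\lambda$. By (B1),

$$\rho_1=\rho-O(P),\qquad\rho_1-\rho_2\asymp\Theta^qh^3.$$

By the intermediate value theorem, we can choose $\Theta$ so that $\rho_2=-h$. This gives $\Theta\asymp h^{-3/q}$ at the first visit and $\Theta\asymp h^{-2/q}$ later. In the first case, $\psi=o(1)$ and $\Delta w\asymp1$. In the second, $\psi\asymp h^{2+2/q}$ and $\Delta w\asymp h$. The arriving flight and both retreats are therefore admissible. Next,

$$\rho_3=-h\big(1+O(P/(\lambda h^2))\big)=-h(1+O(h)).$$

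The three updates multiply $P$ by $1+O(P)$, $1+(\rho_1+h)/(1-\rho_1)$ and $1+O(h)$. The product is $\asymp1$ at the first visit and $1+O(h)$ later.

The new flight follows a level line of $w$ up to an angle $O(h)$, from wall 12 to wall 22 or conversely. Its form $Q=(dw-\rho_3\,d\xi)^2/P$, rewritten for the opposite wall, has $\rho\asymp h$ and a value of $P$ changed by a factor $1+O(h)$. The hypotheses of a visit are thus restored.

Wall 11 stays inactive. The first retreat of the first visit has length $o(1)$ and a slope within $O(P)$ of that of the arriving flight, so it changes $\xi_{11}$ by $o(\lambda h^3)$. The second retreat moves away from wall 11. At later visits, $w$ has increased by $\gtrsim h$, so wall 11 is at distance $\gtrsim h$, while the depths reached are $o(h)$.

**Conclusion.** After the first visit, $w=0.3+o(1)$. Each further visit increases $w$ and $\log P$ by $O(h)$. For a small $c>0$, we can therefore make $c/h$ visits while keeping $P\asymp\lambda h^3$ and $w\le0.31$. The flights keep length $\asymp1$, since walls 12 and 22 meet near $(0,\frac12)$, where $w=1/3$.

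Along the run, $f\ge-0.31$, whereas $\min f\le-1/3+O(\lambda)$. At most one wall is active at each iterate, and the distance from $a$ to the line spanned by any wall normal is at least $1/(3\sqrt2)$. Hence $\|\nabla F\|_2=\sqrt2\|\nabla f\|_2\ge1/3$. ∎
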